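# When Voting Succeeds: Sequence Reconstruction under Substitutions of Prescribed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $q$-ary sequence of length $k$ is to be recovered from distinct noisy copies, each containing a number of substitutions that lies in a set $T$. Majority-vote is optimal for $T=\{0,\dots,t\}$ (Levenshtein, 2001), but not for binary sequences with $T=\{t\}$ and $2\le t<k/2$ (Papadopoulou et al., 2026). We ask what happens for all other sets.

For every $T$ and every $q\ne3$, we determine the least number $N_{\rm wc}$ of outputs that guarantees reconstruction, and attain it with a voting decoder that runs in linear time for fixed $q$. The binary case $T=\{t\}$ answers the question of Papadopoulou et al. on efficient decoding. For $q=3$, we determine $N_{\rm wc}$ when $\max T<k/2$ and show that the formula fails for unrestricted $T$. For all $q$ and $\max T<(1-1/q)k$, we characterize when ordinary majority-vote is optimal. Finally, we extend Levenshtein's formula for binary codes of given minimum distance to every $T$ with $\max T\le k/8$ or $k-2\max T\ge400\sqrt{k\ln k}$. A margin of order $\sqrt k$ is necessary for this extension.

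## I. Introduction

In Levenshtein's reconstruction problem [1], a receiver sees several distinct corrupted copies of one sequence. For up to $t$ substitutions per copy, Levenshtein found how many copies are needed, with or without coding, and proved that majority-vote attains the uncoded threshold. Later work treats decoding algorithms for codes [2], [3], list sizes [4], bursts [5], and sufficient conditions based on distances between outputs [6].

Channels that make *exactly* $t$ substitutions were introduced in [7]. Papadopoulou, Yehezkeally, Rameshwar and Wachter-Zeh [8] determined the binary threshold for $t<k/2$ and found that majority-vote misses it when $t\ge2$. They proposed a weighted decoder with a conjectured guarantee, and asked whether an efficient decoder can reach the threshold.

Hamming balls and spheres thus behave differently. Both belong to a larger family, in which the error weight ranges over an arbitrary set $T$. The weight might be known within a tolerance, have a known parity, or equal one of several budgets of a jammer. To our knowledge, this family has not been studied. We ask:

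*What is the reconstruction threshold for a general weight set, when does majority-vote attain it, and can a different vote attain it in the remaining cases?*

One might expect the best decoder to depend closely on $T$. For $q\ne3$, however, a single voting rule serves all weight sets.

- **For $q=2$**, consider two adjacent positions. Discard every pair of outputs that differ in exactly these two positions, and let the remaining outputs vote on the XOR of the two bits. This recovers the input up to complementation.
- **For $q\ge4$**, consider one position and group the outputs that agree everywhere else. A group that shows exactly one symbol there, or omits exactly one, votes for that symbol.

The short proofs also recover the threshold of [8] and, for $q\ne3$, the uncoded threshold of [1]. The ternary alphabet is a true exception: its two most confusable inputs can lie at distance $2k/3$.

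Section II defines the channel and recalls known results. Section III gives the optimal votes and treats the ternary case. Section IV characterizes the optimality of majority-vote, and Section V treats binary codes.

## II. Preliminaries & System Setup

### A. Notation

Throughout, $k\ge3$, $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, and $[n]=\{1,\dots,n\}$. The $j$-th entry of $\mathbf a$ is $\mathbf a[j]$, and $d_{\rm H}$ is the Hamming distance. For binary words, $\oplus$ denotes XOR, $\mathbf e_j$ is the $j$-th unit vector, and $\bar{\mathbf a}$ is the complement of $\mathbf a$. Binomial coefficients vanish outside their usual range.

### B. System Setup and Channel Model

**Definition 1.** Let $\emptyset\ne T\subseteq\{0,\dots,k\}$. On input $\mathbf u\in\Sigma^k$, the *$T$-substitution channel* outputs an arbitrary set $Y$ of $N$ distinct words from
$$S_T(\mathbf u)=\{\mathbf y\in\Sigma^k:d_{\rm H}(\mathbf u,\mathbf y)\in T\}.$$

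Write $\chi_r=\mathbb 1\{r\in T\}$. The size of $S_T(\mathbf u)\cap S_T(\mathbf v)$ depends only on $d=d_{\rm H}(\mathbf u,\mathbf v)$, and we denote it by $I_d$. In particular, $I_0=|S_T(\mathbf u)|$.

An output set is ambiguous exactly when it lies in such an intersection with $\mathbf u\neq\mathbf v$. As in [1], the least number of outputs guaranteeing reconstruction is therefore
$$N_{\rm wc}=1+\max_{1\le d\le k}I_d.\tag{1}$$
If $N_{\rm wc}>I_0$, two inputs have the same possible outputs and reconstruction cannot be guaranteed.

Suppose $d=1$ and $\mathbf y$ has $t-1$ errors outside the differing position. Then $q-2$ symbols at that position give the distances $t,t$, and the other two give $t-1$ and $t$. Hence
$$I_1=\sum_{t\in T}\binom{k-1}{t-1}(q-1)^{t-1}\,(q-2+2\chi_{t-1}).\tag{2}$$

For $q=2$, placing $i$ errors on the differing positions and $j$ elsewhere gives
$$I_d=\sum_{i,j}\binom di\binom{k-d}j\chi_{j+i}\,\chi_{j+d-i}.\tag{3}$$
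In particular, for $q=2$,
$$I_2=2\sum_{t\in T}\left[\binom{k-2}{t-1}+\chi_{t-2}\binom{k-2}{t-2}\right],\qquad I_k=\sum_{t\in T}\chi_{k-t}\binom kt.\tag{4}$$

### C. Majority-Vote Decoder and Known Results

Majority-vote selects the most frequent symbol at each position, with ties counted as failures. Let $N_{\rm maj}$ be the least number of outputs that guarantees its success. Exactly
$$\beta=\sum_{t\in T}\binom{k-1}{t-1}(q-1)^{t-1}$$
words of $S_T(\mathbf u)$ have a given wrong symbol at a given position. The following count is that of [1] for balls and [7] for binary spheres.

**Lemma 1.** If $\max T<(1-1/q)k$, then $N_{\rm maj}=q\beta+1$.

*Proof.* If $N>q\beta$, the correct symbol appears more than $\beta$ times at every position and wins.

Conversely, $\sum_{t\in T}\binom{k-1}t(q-1)^t$ words of $S_T(\mathbf u)$ have the correct first symbol. This number exceeds $\beta$, because $(k-t)(q-1)>t$ for $t\in T$. For $N\le q\beta$, we can therefore spread the outputs as evenly as possible over the $q$ first symbols, giving the correct symbol the smallest count. ∎

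For $T=\{0,\dots,t\}$, Levenshtein [1] showed that $N_{\rm wc}=q\beta+1$. For $q=2$ and $T=\{t\}$ with $t<k/2$, it was shown in [8] that $N_{\rm wc}=2\binom{k-2}{t-1}+1$. Table I lists the thresholds proved below.

**Table I. Reconstruction thresholds**

| Setting | Weight sets | Threshold | Result |
|---|---|---|---|
| $q=2$ | all | $1+\max\{I_2,I_k\}$ | Theorem 1 |
| $q\ge4$ | all | $1+I_1$ | Theorem 2 |
| $q=3$ | $\max T<k/2$ | $1+\max\{I_1,I_2\}$ | Theorem 4 |
| $q=2$, codes of distance at least $d$ | $\max T\le k/8$ or $k-2\max T\ge400\sqrt{k\ln k}$ | $1+\max\{I_d,I_{d+1}\}$ | Theorem 7 |

## III. Optimal Votes: Guarantees and Limitations

Both decoders rest on one principle. We design a vote that is unanimous when every possible output is received, and whose margin changes by at most one when a word is added or removed.

### A. Binary sequences

**Definition 2.** For $j\in[k-1]$, the *$j$-twin* of $\mathbf y$ is $\mathbf y\oplus\mathbf e_j\oplus\mathbf e_{j+1}$. In the *twin vote* at $j$, every $\mathbf y\in Y$ whose $j$-twin is not in $Y$ votes for $\mathbf y[j]\oplus\mathbf y[j+1]$.

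**Lemma 2.** Let $q=2$, $S=S_T(\mathbf u)$, and let $Y\subseteq\Sigma^k$ be arbitrary. In the twin vote at $j$, the value $\mathbf u[j]\oplus\mathbf u[j+1]$ leads by at least
$$|Y\cap S|-|Y\setminus S|-I_2.$$

*Proof.* First let $Y=S$. A word with the wrong XOR disagrees with $\mathbf u$ in exactly one of the positions $j,j+1$. Its twin is at the same distance from $\mathbf u$, so it also lies in $S$. Thus no wrong vote is cast.

The words of $S$ that do not vote form the set $S\cap S_T(\mathbf u\oplus\mathbf e_j\oplus\mathbf e_{j+1})$. The lead is therefore $I_0-I_2$.

Twins partition $\Sigma^k$ into pairs, and a pair contributes a vote exactly when one of its two members is in $Y$. Adding or removing a word thus creates or cancels exactly one vote. An arbitrary $Y$ is reached from $S$ by $I_0-|Y\cap S|$ removals and $|Y\setminus S|$ additions. ∎

**Algorithm 1 (Twin-vote decoder).**

1. For each $j\in[k-1]$, let $p_j$ be the winner of the twin vote at $j$.
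2. Set $\hat{\mathbf u}[1]=0$ and $\hat{\mathbf u}[j+1]=\hat{\mathbf u}[j]\oplus p_j$ for $j\in[k-1]$.
3. Return whichever of $\hat{\mathbf u}$ and its complement has more words of $Y$ at a distance in $T$.

**Theorem 1.** For $q=2$ and every $T$,
$$N_{\rm wc}=1+\max\{I_2,I_k\},$$
with $I_2,I_k$ given by (4). Algorithm 1 reconstructs the input from any $N\ge N_{\rm wc}$ outputs.

*Proof.* Let $N>\max\{I_2,I_k\}$. By Lemma 2 every $p_j$ is correct, so $\hat{\mathbf u}\in\{\mathbf u,\bar{\mathbf u}\}$. All $N$ outputs lie in $S_T(\mathbf u)$, while at most $I_k<N$ lie in $S_T(\bar{\mathbf u})$. Hence the algorithm returns $\mathbf u$. The matching lower bound follows from (1). ∎

**Remark 1.** If $\max T<k/2$, then $I_k=0$, and Step 3 may instead count outputs at distance less than $k/2$. The decoder is then optimal without knowing $T$. For $T=\{t\}$, it succeeds from $2\binom{k-2}{t-1}+1$ outputs, the threshold of [8].

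**Example 1.** Take the instance of [8, Example 2], with $k=5$, $T=\{2\}$, $\mathbf u=\mathbf 0$ and
$$Y=\{11000,\ 10100,\ 10010,\ 10001,\ 01100,\ 01010,\ 00110\}.$$
Majority-vote errs in position 1. In the twin vote at $j=1$, the pairs $\{10100,01100\}$ and $\{10010,01010\}$ drop out, and the value $0$ wins $2:1$. At $j=2,3,4$ it wins $3:0$, $3:0$ and $3:2$. Algorithm 1 returns $\mathbf 0$.

### B. Alphabets with at least four symbols

Here no symmetry between positions is needed. For any nonempty family $\mathcal F$ of subsets of $[k]$, let
$$S_{\mathcal F}(\mathbf u)=\{\mathbf y:\{j:\mathbf y[j]\ne\mathbf u[j]\}\in\mathcal F\},$$
and define the channel and $N_{\rm wc}$ as before. This allows any restriction on the error locations, such as bursts of prescribed lengths.

If $\mathbf u$ and $\mathbf v$ differ only at position $j$, the count behind (2) gives
$$J_j:=|S_{\mathcal F}(\mathbf u)\cap S_{\mathcal F}(\mathbf v)|=\sum_{F\in\mathcal F,\ j\in F}(q-1)^{|F|-1}\bigl(q-2+2\cdot\mathbb 1\{F\setminus\{j\}\in\mathcal F\}\bigr).$$

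**Definition 3.** A *$j$-line* is a set of $q$ words that agree outside position $j$. We identify its members with their $j$-th symbols. In the *line vote* at $j$, a $j$-line $L$ votes for $a\in\Sigma$ if $Y\cap L$ is $\{a\}$ or $\Sigma\setminus\{a\}$, and otherwise abstains. The *line-vote decoder* selects the symbol with most votes at each position.

**Lemma 3.** Let $q\ge4$, $S=S_{\mathcal F}(\mathbf u)$, and let $Y\subseteq\Sigma^k$ be arbitrary. In the line vote at $j$, the symbol $\mathbf u[j]$ leads every other symbol by at least
$$|Y\cap S|-|Y\setminus S|-J_j.$$

*Proof.* Fix $a\ne\mathbf u[j]$, and obtain $\mathbf v$ from $\mathbf u$ by changing position $j$ to $a$. The set $S$ meets each $j$-line in one of
$$\emptyset,\qquad\{\mathbf u[j]\},\qquad\Sigma\setminus\{\mathbf u[j]\},\qquad\Sigma.$$
When $Y=S$, lines of the two middle types vote for $\mathbf u[j]$, and the others abstain. Each voting line contains exactly one word of $S\setminus S_{\mathcal F}(\mathbf v)$, and the other lines contain none. The lead is therefore $|S|-J_j$.

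Adding or removing a word affects one line $L$ and changes $|Y\cap L|$ by one. Since $1$ and $q-1$ differ by at least two, $L$ cannot vote both before and after the change. So the lead changes by at most one, and we conclude as in Lemma 2. ∎

**Theorem 2.** For $q\ge4$ and every $\mathcal F$, we have $N_{\rm wc}=1+\max_jJ_j$. The line-vote decoder reconstructs the input from any $N\ge N_{\rm wc}$ outputs, without knowing $\mathcal F$. In particular, $N_{\rm wc}=1+I_1$ for every weight set $T$.

*Proof.* Lemma 3 gives success for $N>\max_jJ_j$. For each $j$, two distinct inputs share $J_j$ outputs, so fewer do not suffice. ∎

For example, with $q=4$ and exactly $t\ge1$ errors, the threshold is $2\cdot3^{t-1}\binom{k-1}{t-1}+1$. For $t<3k/4$, majority-vote needs $4\cdot3^{t-1}\binom{k-1}{t-1}+1$ outputs, almost twice as many.

### C. Complexity and unreliable outputs

**Corollary 3.** The decoders of Theorems 1 and 2 can be implemented deterministically with $O((N+q)k)$ word operations. They remain correct if up to $g$ of the $N$ distinct outputs are arbitrary words, provided that $N\ge N_{\rm wc}+2g$.

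*Proof.* For each $j$, give the outputs labels in $[N]$ that are equal exactly when their prefixes of length $j$ are equal. These labels are obtained from the labels for $j-1$ by radix-sorting the pairs (old label, $j$-th symbol), in $O(N+q)$ operations. Label suffixes in the same way.

One more radix sort, by prefix and suffix label, groups the outputs that agree outside $\{j\}$ or outside $\{j,j+1\}$. The votes can then be counted in $O(N+q)$ operations per position. Step 3 of Algorithm 1 takes $O(Nk)$ operations.

With at most $g$ arbitrary outputs, $|Y\cap S|-|Y\setminus S|\ge N-2g\ge N_{\rm wc}$. All votes are then won by the correct value, by Lemmas 2 and 3. In Step 3, the input is consistent with at least $N-g$ outputs, and its complement with at most $I_k+g<N-g$. ∎

The cost $2g$ is optimal whenever $g\le|S|-N_{\rm wc}+1$. To see this, take a largest intersection of two output sets and add $g$ further words from each.

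### D. The ternary alphabet

For $q=3$, removing one word can change a line's vote from one symbol to another, so the proof of Lemma 3 breaks down. We compare intersections directly. Listing the nine symbol pairs at two differing positions gives
$$I_2=\sum_r\binom{k-2}r2^r\bigl(\chi_{r+2}+2\chi_{r+1}+4\chi_{r+1}\chi_{r+2}+2\chi_r\chi_{r+2}\bigr).$$

**Theorem 4.** If $q=3$ and $\max T<k/2$, then $N_{\rm wc}=1+\max\{I_1,I_2\}$.

*Proof.* By the triangle inequality, $I_k=0$. It suffices to show that $I_d\le I_2$ for $3\le d<k$. Let $\mathbf u,\mathbf v$ differ in the first $d$ positions, and put $s=k-d$. There are $w_i=\binom si2^{s-i}$ ways to fill the last $s$ positions with exactly $i$ symbols agreeing with $\mathbf u$.

Fix the symbols $\mathbf z$ in positions $3,\dots,d$. Suppose that $a$ of them agree with $\mathbf u$ and $b$ with $\mathbf v$, so $a+b\le d-2$. Put $A_i=\chi_{k-a-i}$ and $B_i=\chi_{k-b-i}$. The number of completions of $\mathbf z$ in $S_T(\mathbf u)\cap S_T(\mathbf v)$ is the symmetric bilinear form
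$$Q(A,B)=\sum_iw_i\bigl(A_iB_i+2A_{i+1}B_{i+1}+2A_{i+1}B_i+2A_iB_{i+1}+A_{i+2}B_i+A_iB_{i+2}\bigr).$$
Thus $I_d=\sum_{\mathbf z}Q(A,B)$. The same count, for inputs differing only in the first two positions, gives $I_2=\sum_{\mathbf z}Q(A,A)=\sum_{\mathbf z}Q(B,B)$. With $h=A-B$, we obtain
$$2(I_2-I_d)=\sum_{\mathbf z}Q(h,h).$$

We show that every summand is nonnegative. If $a=b$, then $h=0$. Otherwise we may assume $a>b$, so $b\le(d-3)/2$. Put $i_0=\lfloor(s-1)/2\rfloor$. For $i\le i_0+2$ we have $b+i\le k/2$, hence $B_i=0$ and $h_i\ge0$. From $w_i/w_{i-1}=(s-i+1)/(2i)$ we also get
$$w_{i_0+1}\le w_{i_0},\qquad 2w_i\le w_{i-1}\quad(i\ge i_0+2).$$

Write $Q(h,h)=\sum_{i\ge0}c_i$, where $h_i\in\{0,\pm1\}$ and
$$c_i=2w_{i-1}h_i^2+w_ih_i(h_i+4h_{i+1}+2h_{i+2}).$$
Clearly $c_i\ge0$ if $i\le i_0$ or $h_i=0$. In the remaining cases:

- If $i=i_0+1$, then $h_i,h_{i+1}\ge0$, so $c_i\ge2w_{i-1}-w_i\ge0$.
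- If $i\ge i_0+2$, then $c_i\ge2w_{i-1}-3w_i\ge0$, unless $h_{i+1}=h_{i+2}=-h_i$.
- In that exceptional case, $c_i=2w_{i-1}-5w_i\ge-w_i$, while $c_{i+1}\ge2w_i$.

Each negative term is thus offset by the following term, and $Q(h,h)\ge0$. ∎

Some restriction on $T$ is necessary. For ternary sequences, the worst pair need be neither close nor antipodal.

**Theorem 5.** Let $q=3$, let $k$ be a sufficiently large multiple of $36$, and let $T=\{2\}\cup\{0,3,6,\dots,k\}$. Then $I_d$, for $1\le d\le k$, is maximized only at $d=2k/3$.

*Proof.* First omit the weight $2$, and let $\omega=e^{2\pi\mathrm i/3}$. Detecting both distances modulo $3$ with characters, the intersection has size
$$\frac19\sum_{a,b\in\{0,\pm1\}}(\omega^a+\omega^b+\omega^{a+b})^d(1+2\omega^{a+b})^{k-d}.$$
The pair $(0,0)$ contributes $3^k$. Since $4\mid k$, each of the four pairs with one zero contributes $3^{k/2}$. The pairs $\pm(1,-1)$ contribute zero, and $\pm(1,1)$ contribute $\omega^{\pm2d}3^{k/2}$. The size is therefore
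$$3^{k-2}+3^{k/2-1}\bigl(1+\mathbb 1\{3\mid d\}\bigr).$$

Restoring the weight $2$ adds $O(k^2)$ words, so for large $k$ every maximizing $d$ is a multiple of $3$.

Changing one symbol of $\mathbf u$ changes its distance to $\mathbf v$ by $-1$ or $0$ at a differing position, in one way each. At any other position it changes the distance by $+1$, in two ways. So when $3\mid d$, exactly
$$X_d=\binom d2+2d(k-d)$$
words at distance $2$ from $\mathbf u$ have distance divisible by $3$ from $\mathbf v$. The number of added words is $2X_d$ for $d\ge6$, and $O(k)$ for $d=3$. The concave quadratic $X_d$ peaks at $2k/3-1/6$, with value of order $k^2$. The nearest multiple of $3$ is $2k/3$. ∎

## IV. When Majority-Vote Is Optimal

We can now say exactly where the failure observed in [8] occurs.

**Theorem 6.** Suppose that $\max T<(1-1/q)k$.

1. For $q=2$, we have $N_{\rm maj}=N_{\rm wc}$ if and only if $t-2\in T$ for every $t\in T$ with $t\ge2$.
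2. For $q\ge3$, we have $N_{\rm maj}=N_{\rm wc}$ if and only if $T=\{0,\dots,\max T\}$.

*Proof.* For $q=2$, Lemma 1, Theorem 1 and Pascal's identity give
$$N_{\rm maj}-N_{\rm wc}=2\sum_{t\in T,\ t-2\notin T}\binom{k-2}{t-2},$$
which proves the first claim.

For $q\ge3$, equation (2) gives
$$q\beta-I_1=2\sum_{t\in T,\ t-1\notin T}\binom{k-1}{t-1}(q-1)^{t-1}.$$
This vanishes exactly when $T=\{0,\dots,\max T\}$. Since $N_{\rm wc}\le N_{\rm maj}$, it remains to show that $I_d<q\beta$ whenever $d\ge2$ and $t:=\max T\ge1$.

Take $\mathbf u=0^k$ and $\mathbf v=1^d0^{k-d}$. Every symbol at position 1 is wrong for $\mathbf u$ or for $\mathbf v$, so it begins at most $\beta$ words of the intersection. For the symbol $2$ this bound is strict. Indeed, as $1\le t<k$, there is a word of weight $t$ over $\{0,2\}$ beginning with $2,0$. It lies in $S_T(\mathbf u)$, but its distance from $\mathbf v$ exceeds $t$. ∎

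In this range, Levenshtein's channel is therefore the only nonbinary $T$-substitution channel on which majority-vote is optimal. Binary sequences admit others, such as $T=\{1,3,\dots,2r+1\}$.

## V. Reconstruction of Binary Codewords

Let $q=2$. The least number of outputs guaranteeing reconstruction for every code of minimum distance at least $d$ is
$$N_{\rm wc}(d)=1+\max_{d\le d'\le k}I_{d'}.$$
For balls, the maximum is attained at $d'=d$ [1]. For spheres, $I_d$ vanishes at odd $d$, so at least two distances must be considered. Two suffice unless the weights come close to $k/2$.

**Theorem 7.** Let $q=2$ and $t=\max T$. If $t\le k/8$ or $k-2t\ge400\sqrt{k\ln k}$, then
$$N_{\rm wc}(d)=1+\max\{I_d,I_{d+1}\}\qquad(1\le d<k),$$
where $I_d$ is given by (3).

*Proof.* It suffices to prove that $I_{d+2}\le\max\{I_d,I_{d+1}\}$ for $1\le d\le k-2$. For $d\le2$ this follows from Theorem 1, and for $d+2>2t$ the left side is zero. Assume $3\le d\le2t-2$, and put
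$$m=\lceil d/2\rceil,\quad\Delta=k-2t,\quad\delta=\Delta/k,\quad\rho=\frac t{k-t},\quad\Lambda=\binom{2m}m\binom{k-2m}{t-m}.$$
Then $2m\in\{d,d+1\}$. Counting words at distance $t$ from both inputs gives $\Lambda\le I_{2m}$. We will use the elementary bounds
$$\binom{k-2m}{t-m-l}\le\rho^l\binom{k-2m}{t-m},\qquad\frac1{1-\rho}\le\frac1\delta,\qquad4^m\le2\sqrt m\binom{2m}m,\tag{5}$$
where $l\ge0$. In the sum (3) for $I_{d+2}$, every nonzero term has $2j+d+2\le2t$, hence $j\le t-m-1$.

**Case 1: $t\le k/8$.** Write $j=t-m-1-l$. If $d$ is even, at most $2l+1$ values of $i$ contribute, each with $\binom{d+2}i\le4\binom{2m}m$. If $d$ is odd, at most $2l+2$ contribute, each with $\binom{d+2}i\le2\binom{2m}m$. Since $\binom{k-d-2}j\le\binom{k-2m}j$ and $\rho\le1/7$,
$$I_{d+2}\le\Lambda\sum_{l\ge0}(8l+4)\rho^{l+1}=\frac{4\rho(1+\rho)}{(1-\rho)^2}\Lambda\le\Lambda\le I_{2m}.$$

From now on $t>k/8$, so $\delta<3/4$ and $\Delta\ge400\sqrt{k\ln k}$. As $\Delta\le k$, this implies $k\ge400^2$ and then $\Delta\ge400^2$.

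**Case 2: $\delta^2d\ge24\ln k$.** Call a nonzero term $(i,j)$ of $I_{d+2}$ *central* if $|2i-(d+2)|\le\delta(d+2)/2$. It has the same two distances as the term $(i-1,j+1)$ of $I_d$. With $n=k-d$, we have $n-2(j+1)\ge\Delta$. The ratio of the two terms is therefore
$$\frac{(d+2)(d+1)}{i(d+2-i)}\cdot\frac{(j+1)(n-j-1)}{n(n-1)}\le\frac1{1-\delta^2/4}\cdot\frac{n^2-\Delta^2}{n(n-1)}\le\frac{1-\delta^2/2}{1-\delta^2/4}\le1-\frac{\delta^2}4,$$
where the second inequality uses $\Delta^2\ge2k$. So the central terms sum to at most $(1-\delta^2/4)I_d$.

By Hoeffding's inequality and (5), the other terms sum to at most
$$2^{d+2}\cdot2e^{-\delta^2d/8}\cdot\frac1\delta\binom{k-2m}{t-m}\le\frac{16\sqrt m}{\delta k^3}\Lambda\le\frac{\delta^2}4\Lambda,$$
since $\Delta^3\ge64\sqrt m$. Hence $I_{d+2}\le(1-\delta^2/4)I_d+(\delta^2/4)I_{2m}$, as required.

**Case 3: $\delta^2d<24\ln k$.** Now $2\le m\le k/400$. We use the standard Krawtchouk expansion [9, Ch. 5]. For $0\le\ell\le k$, put
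$$x_\ell=1-\frac{2\ell}k,\qquad W_\ell=2^{-k}\sum_{\mathbf a:\ d_{\rm H}(\mathbf a,\mathbf 0)=\ell}\Bigl(\sum_{\mathbf y\in S_T(\mathbf 0)}(-1)^{\mathbf a\cdot\mathbf y}\Bigr)^2.$$
Parseval's identity, averaged over all shifts of weight $r$, gives
$$I_r=\sum_\ell W_\ell\,\lambda_r(x_\ell).\tag{6}$$
Here the normalized Krawtchouk polynomials satisfy
$$\lambda_0=1,\qquad\lambda_1=x,\qquad(k-r)\lambda_{r+1}=kx\lambda_r-r\lambda_{r-1}.\tag{7}$$
We have $W_\ell\ge0$, $\sum_\ell W_\ell=I_0$, and $W_0,W_k\le I_0^2/2^k$.

By (7), $\lambda_r(1)=1$ and $\lambda_r(-x)=(-1)^r\lambda_r(x)$. Moreover, the zeros of $\lambda_r$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(k-i+1)}/k$, $1\le i<r$. For $r\le2m+2$, they thus lie in $[-x_*,x_*]$, where
$$x_*^2=8(m+1)/k\le12m/k\le1/4.$$

Pairing the zeros as $\pm z$ writes $\lambda_r$ as a product of $\lfloor r/2\rfloor$ factors $(x^2-z^2)/(1-z^2)$, times $x$ if $r$ is odd. For $|x|\le x_*$, it follows that
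$$|\lambda_{2m}(x)|,\ |\lambda_{d+2}(x)|\le\eta:=(16m/k)^m.$$

For $x_*<x\le1$, all of $\lambda_0,\dots,\lambda_{2m+2}$ are positive, and $\lambda_{r+1}\le x\lambda_r$ for $r\le2m+1$. This follows by induction: $\lambda_r\le x\lambda_{r-1}$ implies $\lambda_{r-1}\ge x\lambda_r$, which we substitute in (7). By parity, $|\lambda_{d+2}(x)|\le|x|\lambda_{2m}(x)$ whenever $x_*<|x|\le1$.

Since $|x_\ell|\le1-2/k$ for $0<\ell<k$, inserting these bounds in (6) yields
$$I_{d+2}\le\Bigl(1-\frac2k\Bigr)I_{2m}+2\eta I_0+\frac4k\cdot\frac{I_0^2}{2^k}.$$
Hoeffding's inequality gives $I_0/2^k\le e^{-\delta^2k/2}$. So $I_{d+2}\le I_{2m}$ will follow from
$$I_{2m}/I_0\ge k\eta+2e^{-\delta^2k/2}.\tag{8}$$

As in (5), $I_0\le\binom kt/\delta$. Therefore
$$\frac{I_{2m}}{I_0}\ge\frac{\delta\Lambda}{\binom kt}\ge\frac\delta{2\sqrt m}\prod_{i=0}^{m-1}\Bigl(1-\frac{\Delta^2}{(k-2i)^2}\Bigr)\ge\frac\delta{2\sqrt m}e^{-2\delta^2m}=:\theta.$$
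The last step uses $\Delta^2/(k-2i)^2\le1.05\,\delta^2<0.6$ and $1-y\ge e^{-1.6y}$ on $[0,0.6]$.

We compare both terms of (8) with $\theta$. First, $\theta\ge k^{-1}e^{-\delta^2k/50}$ and $\delta^2k\ge400^2\ln k$, so $2e^{-\delta^2k/2}\le\theta/2$. Second, $\theta\ge\delta\,8^{-m}$, and $(128m/k)^m$ decreases on $2\le m\le k/400$. Hence
$$\frac{k\eta}\theta\le\frac k\delta\Bigl(\frac{128m}k\Bigr)^m\le\frac k\delta\Bigl(\frac{256}k\Bigr)^2=\frac{2^{16}}\Delta\le\frac12.$$
This proves (8). ∎

**Remark 2.** The margin in Theorem 7 is optimal up to a factor $O(\sqrt{\ln k})$. For $T=\{t\}$ and even $d\le2t-2$, the ratio computed in [8] can be written as
$$\frac{I_{d+2}}{I_d}=\frac{d+1}{d+2}\cdot\frac{n^2-\Delta^2}{n(n-1)},\qquad n=k-d.$$
It exceeds $1$ exactly when $n(d+2-n)>(d+1)\Delta^2$. This holds for large $k$ if $0<\Delta\le\sqrt k/3$ and $d$ is an even integer nearest to $2k/3$. Since $I_{d+1}=0$, the formula of Theorem 7 then fails.

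## VI. Conclusion

The failure of majority-vote under fixed-weight substitutions can be repaired by changing the vote. For every alphabet size other than three and every set of error weights, a simple voting decoder attains the reconstruction threshold in $O((N+q)k)$ operations. When the weights are below $(1-1/q)k$, ordinary majority-vote is optimal only for the weight sets in Theorem 6.

We have not determined the ternary threshold for general $T$ with $\max T\ge k/2$, where Theorem 5 shows that new distances enter. Theorems 4 and 7 give thresholds but no linear-time decoders. It also remains open whether the logarithm in Theorem 7 can be removed.

## References

[1] V. I. Levenshtein, "Efficient reconstruction of sequences," *IEEE Trans. Inf. Theory*, vol. 47, no. 1, pp. 2–22, 2001.

[2] E. Yaakobi and J. Bruck, "On the uncertainty of information retrieval in associative memories," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019.

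[3] M. Abu-Sini and E. Yaakobi, "On Levenshtein's reconstruction problem under insertions, deletions, and substitutions," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, 2021.

[4] V. Junnila, T. Laihonen, and T. Lehtilä, "The Levenshtein's sequence reconstruction problem and the length of the list," arXiv:2211.08812, 2022.

[5] W. Yu, Y. Sun, Z. Xu, G. Ge, and M. Schwartz, "Optimal reconstruction codes with given reads in multiple burst-substitutions channels," arXiv:2506.12924, 2025.

[6] C. Wang, E. Yaakobi, and Y. Zhang, "Sequence reconstruction for substitution channel: New sufficient conditions and algorithms," arXiv:2606.05454, 2026.

[7] V. Papadopoulou, V. A. Rameshwar, and A. Wachter-Zeh, "On the expected number of views required for fixed-error sequence reconstruction," in *Proc. IEEE Inf. Theory Workshop*, 2024.

[8] V. Papadopoulou, Y. Yehezkeally, V. A. Rameshwar, and A. Wachter-Zeh, "When majority-vote fails: Sequence reconstruction under fixed-weight substitutions," arXiv:2610.30001, 2026.

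[9] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.
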